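\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lk}{\mathscr{L}}
\newcommand{\Co}{\mathscr{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\E}{\mathbb{E}}

\title{The Price of Deterministic Side Channel Protection\\
under Conditional Maximal Leakage and Staircase Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Side channels are commonly mitigated by delaying or padding their outputs. Wu, Wagner and Suh proved that for staircase nondecreasing costs, which include delay and padding, the optimal trade-off between cost and maximal leakage is attained by mixing two deterministic schemes. For the same costs, we extend their theorem to conditional maximal leakage, where the adversary has side information. Suppose that each value of the side information confines the protected quantity to at most $r$ intervals. For $r=1$, we show that public mixtures of deterministic schemes remain exactly optimal. For every $r\ge2$ they can be suboptimal, and as $r\to\infty$ their worst-case excess leakage, at no extra cost, is $\log_2\ln r+o(1)$ bits. The upper bound does not depend on the alphabet sizes. The matching lower bound holds for the linear padding cost on sufficiently large alphabets. Two deterministic schemes attain the upper bound when exponentiated leakage is averaged over the side information. When it is maximized over the side information and $r$ is large, no fixed number of schemes suffices.
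\end{abstract}

\section{Introduction}

The running time of a decryption or the size of a packet can reveal a secret, and hiding such a quantity completely is often too expensive. A designer must therefore balance overhead against leakage. Wu, Wagner and Suh \cite{WWS} studied this problem with maximal leakage \cite{IWK} as the metric. Their main theorem says that for \emph{staircase nondecreasing} costs, every optimal trade-off is attained by alternating between two deterministic schemes. The alternation can be public, so secret randomness is of no use.

That theorem treats the side channel in isolation. An adversary may also have side information, such as a rough measurement of the same quantity taken elsewhere. What the side channel adds to this knowledge is measured by conditional maximal leakage \cite{IWK}. The designer does not see the side information, so one scheme must now satisfy many overlapping leakage constraints. We ask how much is lost by using deterministic schemes in this setting.

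The answer depends on the number $r$ of intervals to which a value of the side information confines the protected quantity. For staircase nondecreasing costs, we prove the following.
\begin{enumerate}
\item For $r=1$, public mixtures of deterministic schemes are exactly optimal. A single deterministic scheme is optimal whenever the bound on exponentiated leakage is an integer.
\item For general $r$, every scheme can be replaced by such a mixture at no extra cost, while exponentiated leakage grows by a factor of at most $\ln r+3\ln\ln r+O(1)$. The factor depends on neither the alphabet sizes nor the lengths of the intervals.
\item For large $r$, the factor cannot be reduced below $\ln r-3\ln\ln r-3$. This holds for the linear padding cost, even if the cost may grow by any constant factor. Exact optimality already fails at $r=2$.
\item If exponentiated leakage is averaged over the side information, two deterministic schemes attain the factors in the first two items. If it is maximized, mixtures of any fixed number of schemes can lose a factor arbitrarily close to $r$.
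\end{enumerate}
The main theorem of \cite{WWS} is the case of constant side information.

The first part of the paper sets up the problem. Section 2 gives the threat model, and Section 3 describes conditional maximal leakage for stochastic schemes and for public mixtures.

The second part contains the results. Section 4 states the structural theorem and its consequences, and Section 5 gives the lower bounds. Section 6 discusses related work and the sources of the techniques. All proofs are in Appendix \ref{app}.

\section{Threat Model and Mathematical Interpretation}

We use the model of \cite{WWS} and give the adversary one further observation.

\subsection{Threat Model}
\begin{itemize}
\item A secret $U$ gives rise to an intermediate value $X$, such as an unprotected running time.
\item A protection scheme maps $X$ to an output $Y$, possibly at random.
\item A passive adversary knows the scheme, observes $Y$ and side information $Z$, and guesses $U$.
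\item The scheme sees only $X$, so $Z-X-Y$ is a Markov chain.
\end{itemize}

For example, $Z$ may be a coarse reading of $X$, or $X$ plus noise supported on an interval. Each value of $Z$ then leaves one interval of candidates for $X$. If the reading also has one of $r$ unknown offsets, or is hidden among $r-1$ decoys, up to $r$ intervals remain.

\subsection{Protection Schemes and Costs}

\begin{definition}\textbf{(Basic Notation)}
Let $\X=\{x_1,\dots,x_M\}$ and $\Y=\{y_1,\dots,y_N\}$, and let $Z$ take finitely many values. Values of $X$ and $Z$ with probability zero are discarded.
\begin{itemize}
\item $p(x)>0$ is the distribution of $X$.
\item $c(x,y)\in[0,\infty]$ is the cost of mapping $x$ to $y$. Each row of this matrix has a finite entry.
\item A \emph{protection scheme} is a transition matrix $\bP=\{p_{xy}\}$ whose total cost $\Co(\bP)=\sum_{x,y}p(x)c(x,y)p_{xy}$ is finite, with the convention $0\cdot\infty=0$.
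\item A scheme is \emph{deterministic} if its entries are 0 or 1. We then identify it with a map $\X\to\Y$.
\end{itemize}
\end{definition}

\begin{definition}\textbf{(Cost Constraints \cite{WWS})}
The cost is \emph{staircase nondecreasing} if there are indices $\ell_1\le\dots\le\ell_M$ such that $c(x_i,y_j)$ is infinite for $j<\ell_i$, and is finite and nondecreasing in $j$ for $j\ge\ell_i$.
\end{definition}

The main example is the \emph{padding cost} on integer alphabets: $c(x,y)=y-x$ for $y\ge x$, and $c(x,y)=\infty$ otherwise. This is the cost used in the RSA and VoIP experiments of \cite{WWS}.

\begin{definition}\textbf{(Side Information)}
An \emph{$r$-interval set} is a nonempty union of at most $r$ sets of the form $\{x_a,x_{a+1},\dots,x_e\}$. Let $A_z$ be the support of $X$ given $Z=z$. We call $Z$ \emph{$r$-interval side information} if every $A_z$ is an $r$-interval set.
\end{definition}

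Every $Z$ is of this kind for some $r$. There is no restriction on the number of sets $A_z$ or on how they overlap.

\section{Conditional Maximal Leakage}

\subsection{Leakage of a Protection Scheme}

For a nonempty set $A\subseteq\X$, let
\[
\Lk_A(\bP)=\sum_{y}\max_{x\in A}p_{xy}.
\]
Maximal leakage is $\log\Lk_{\X}(\bP)$. Conditional maximal leakage is the logarithm of the supremum, over secrets, of the factor by which $Y$ improves the guessing probability of an adversary who already knows $Z$. Since $Z-X-Y$ is a Markov chain, Theorem 6 of \cite{IWK} shows that it equals $\log\Lk_Z(\bP)$, where
\[
\Lk_Z(\bP)=\max_z\Lk_{A_z}(\bP).
\]
As in \cite{WWS}, we call the quantity inside the logarithm the \emph{exp-leak}. For a probability vector $w$ on the values of $Z$, we also use the \emph{averaged exp-leak}
\[
\Lk_w(\bP)=\sum_z w_z\Lk_{A_z}(\bP).
\]
Both equal $\Lk_\X(\bP)$ when $Z$ is constant.

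Because $\Lk_Z\le\Lk_\X$, it is safe to design a scheme as if $Z$ were absent. Doing so can be expensive. Suppose that $X$ is uniform on $\{1,\dots,M\}$ and that $Z$ confines it to $\Delta$ consecutive values. Rounding up to a multiple of $\Delta$ gives $\Lk_Z\le2$ with padding less than $\Delta$. Achieving $\Lk_\X\le2$ requires expected padding of order $M$.

\subsection{Leakage of a Public Mixture}

\begin{definition}\textbf{(Schedule)}
A \emph{schedule} is a random deterministic scheme $\Phi$, drawn independently of $(U,X,Z)$ and revealed to the adversary. Its cost is $\Co(\Phi)=\E\,c(X,\Phi(X))$. Applying the formula for $\Lk_A$ to the channel from $X$ to $(\Phi,\Phi(X))$ gives
\[
\Lk_A(\Phi)=\E\,|\Phi(A)|.
\]
The quantities $\Lk_Z(\Phi)$ and $\Lk_w(\Phi)$ are defined from $\Lk_A(\Phi)$ as above.
\end{definition}

If $\Phi$ is hidden instead, we obtain the protection scheme $p_{xy}=\Pr[\Phi(x)=y]$. It has the same cost, and by convexity it has no larger $\Lk_A$. Schedules therefore never outperform general schemes.

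\section{Optimal Trade-offs with Side Information}

\subsection{Formulating the Optimization}

For $L\ge1$, let $C^*(L)$ be the least cost of a protection scheme with $\Lk_Z\le L$. It is the value of the linear program
\begin{equation}\label{lp}
\begin{split}
\min\ \Co(\bP)\quad\text{s.t.}\quad
&\sum_y q_{zy}\le L\ \ \forall z,\qquad \sum_y p_{xy}=1\ \ \forall x,\\
&0\le p_{xy}\le q_{zy}\ \ \forall z,\ x\in A_z,\ y.
\end{split}
\end{equation}
We want to replace a solution of \eqref{lp} by a schedule.

\subsection{Structural Result and Proof}

\begin{theorem}\label{main}\textbf{(Main Theorem)}
There are constants $\kappa_r$, depending only on $r$, with
\[
\kappa_1=1,\qquad \kappa_r=\ln r+3\ln\ln r+O(1)\quad(r\to\infty),
\]
such that the following hold for every staircase nondecreasing cost, every protection scheme $\bP$ and every $r\ge1$.
\begin{enumerate}
\item There is a schedule $\Phi$ such that
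\begin{align}
\E\,c(x,\Phi(x))&\le\sum_y c(x,y)p_{xy}&&\text{for every }x\in\X,\label{cost}\\
\Lk_A(\Phi)&\le\kappa_r\,\Lk_A(\bP)&&\text{for every $r$-interval set }A.\label{leak}
\end{align}
In particular, $\Co(\Phi)\le\Co(\bP)$, and $\Lk_Z(\Phi)\le\kappa_r\Lk_Z(\bP)$ for all $r$-interval side information $Z$. When $r=1$, every realization also satisfies $|\Phi(A)|\le\lceil\Lk_A(\bP)\rceil$ for every interval $A$.
\item Given $r$-interval side information and weights $w$, there is a schedule $\Phi'$ using at most two deterministic schemes such that $\Co(\Phi')\le\Co(\bP)$ and $\Lk_w(\Phi')\le\kappa_r\Lk_w(\bP)$.
\end{enumerate}
\end{theorem}

For $r=1$, we measure the exp-leak that each row of $\bP$ adds to the rows below it, and place one threshold per unit of this quantity. For general $r$, we sample the columns of $\bP$ at a rate slightly above $\ln r$. A long interval may contain many rows that the sample misses. These rows borrow sampled outputs from later rows, and the main task is to show that an interval borrows few distinct outputs from outside itself. The details are in Appendix \ref{app}.

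\subsection{Implications of Theorem \ref{main}}

First, for $r=1$ the whole curve $C^*(L)$ is attained by schedules. If $L$ is an integer, apply part 1 to a solution of \eqref{lp}. Every realization of $\Phi$ has $\Lk_Z\le L$, and some realization costs at most $C^*(L)$. One deterministic scheme is then optimal, however many values $Z$ takes.

Second, the theorem contains Theorem 1 of \cite{WWS}. Let $Z$ be constant, so that $r=1$ and $\Lk_w=\Lk_\X$. Part 2 shows that each point of the optimal curve is attained by mixing two deterministic schemes. One of the two has a value of $\Co+\alpha\Lk_\X$ no larger than that of the mixture, so this objective has a deterministic minimizer for every $\alpha>0$. The same argument gives both conclusions for $\Lk_w$ under any $1$-interval side information.

Third, the schedule in part 1 is built from $\bP$, $r$ and the indices $\ell_i$ alone. It does not use $p(x)$, the finite values of the cost, or the distribution of $Z$. One conversion therefore serves all adversaries with $r$-interval side information at once.

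\section{Limits of Deterministic Protection}

We now show that the leading term of $\kappa_r$ is correct, and that part 2 of Theorem \ref{main} needs the averaged exp-leak.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{converse}\textbf{(Converse)}
Fix $\gamma\ge1$. In each case below, there are finite integer alphabets with the padding cost, a distribution $p(x)$, side information with $|A_z|\le r$ for all $z$, and a protection scheme $\bP$, such that every schedule with $\Co(\Phi)\le\gamma\Co(\bP)$ satisfies the stated bound.
\begin{enumerate}
\item For every $r\ge2$: $\Lk_Z(\Phi)\ge\frac{11}{10}\Lk_Z(\bP)$.
\item For every sufficiently large $r$: $\Lk_Z(\Phi)\ge(\ln r-3\ln\ln r-3)\,\Lk_Z(\bP)$.
\item For all integers $d\ge1$ and $r\ge3(d+1)$:
\[
\Lk_Z(\Phi)\ge\Big\lfloor\frac{\ln r}{1+\ln(d+1)}\Big\rfloor,
\qquad\text{while}\qquad \Lk_Z(\bP)\le1+\frac1d.
\]
\end{enumerate}
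\end{theorem}

A set with at most $r$ elements is an $r$-interval set. Theorems \ref{main} and \ref{converse} thus show that the worst-case factor is $\ln r+O(\ln\ln r)$, and that it equals 1 only for $r=1$. In terms of leakage, the loss is
\[
\log_2\ln r+o(1)\ \text{bits}.
\]
By part 3, schedules may have to leak arbitrarily many bits where a stochastic scheme leaks an arbitrarily small fraction of a bit.

The examples come from Ramsey's theorem and have very large alphabets. They establish the best leading term among bounds that do not depend on the alphabet sizes. We do not determine the second-order term.

\subsection{Mixtures of Few Schemes}

\begin{proposition}\label{few}\textbf{(Few Schemes)}
Fix integers $r,b\ge1$ and a real $\eta>0$. There are a staircase nondecreasing cost, a distribution $p(x)$, side information with $|A_z|\le r$, and a zero-cost scheme $\bP$ with $\Lk_Z(\bP)\le1+\eta$, such that every zero-cost schedule using at most $b$ deterministic schemes has $\Lk_Z(\Phi)=r$.
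\end{proposition}

\section{Related Work}

The closest work is that of Wu, Wagner and Suh \cite{WWS}, whose model and cost class we use. Conditional maximal leakage is due to Issa, Wagner and Kamath \cite{IWK}, and was extended to $\alpha$-leakage in \cite{LSKC}. Optimal mechanisms have also been studied under Hamming distortion \cite{SCOS} and under hard limits on padding \cite{RR,SPPP}. Without side information, \eqref{lp} is the relaxation of a facility location problem on a line. Such problems have a long history in operations research \cite{HKS,HLT}.

With side information, minimizing $\Co+\alpha\Lk_w$ over deterministic schemes is a case of the submodular joint replenishment problem of Cheung et al.\ \cite{CELS}. They obtain constant factors for special cases such as laminar families. For the general problem, Bosman and Olver \cite{BO}, building on Nagarajan and Shi \cite{NS}, give a rounding that loses a factor $O(\log\log\min(M,N))$; see \cite{LPZ} for more recent work. That bound grows with the alphabets, whereas ours depends only on $r$, and neither implies the other. A factor logarithmic in the number of \emph{elements} of $A$ follows from the correlated rounding of Kleinberg and Tardos \cite{KT}, as used by Chekuri and Ene \cite{CE}. Theorem \ref{main} replaces the number of elements by the number of intervals.

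Several ingredients of the proofs are borrowed. The random offset used for $r=1$ is Madow's systematic sampling \cite{Madow}. For general $r$, we use shared random thresholds as in \cite{KT,CE}, quantile windows as in \cite{NS}, and dyadic intervals, which also appear in \cite{BO}. The use of Ramsey's theorem to make a randomized rule homogeneous follows Alon et al.\ \cite{ALMM}. The set systems in the converse are standard. The three-set example appears in \cite{AS}, and random families with large transversal number appear in \cite{Alon}.

\begin{thebibliography}{99}
\bibitem{Alon} N. Alon. Transversal numbers of uniform hypergraphs. \emph{Graphs and Combinatorics} 6, 1990.
\bibitem{ALMM} N. Alon, R. Livni, M. Malliaris and S. Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.
\bibitem{AS} O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.
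\bibitem{BO} T. Bosman and N. Olver. Improved approximation algorithms for inventory problems. \emph{IPCO}, 2020. arXiv:1912.00101.
\bibitem{CE} C. Chekuri and A. Ene. Submodular cost allocation problem and applications. \emph{ICALP}, 2011.
\bibitem{CELS} M. Cheung, A. N. Elmachtoub, R. Levi and D. B. Shmoys. The submodular joint replenishment problem. \emph{Mathematical Programming} 158, 2016.
\bibitem{HKS} A. J. Hoffman, A. W. J. Kolen and M. Sakarovitch. Totally-balanced and greedy matrices. \emph{SIAM J. Algebraic and Discrete Methods} 6, 1985.
\bibitem{HLT} V. N. Hsu, T. J. Lowe and A. Tamir. Structured $p$-facility location problems on the line solvable in polynomial time. \emph{Operations Research Letters} 21, 1997.
\bibitem{IWK} I. Issa, A. B. Wagner and S. Kamath. An operational approach to information leakage. \emph{IEEE Trans. Information Theory} 66, 2020. arXiv:1807.07878.
\bibitem{KT} J. Kleinberg and \'E. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{J. ACM} 49, 2002.
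\bibitem{LPZ} R. Levi, G. Perakis and E. Zhang. Approximation algorithms for inventory problems with decomposable submodular ordering costs. arXiv:2607.21858.
\bibitem{LSKC} J. Liao, L. Sankar, O. Kosut and F. P. Calmon. Robustness of maximal $\alpha$-leakage to side information. arXiv:1901.07105.
\bibitem{Madow} W. G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics} 20, 1949.
\bibitem{NS} V. Nagarajan and C. Shi. Approximation algorithms for inventory problems with submodular or routing costs. arXiv:1504.06560.
\bibitem{RR} A. C. Reed and M. K. Reiter. Optimally hiding object sizes with constrained padding. arXiv:2108.01753.
\bibitem{SCOS} S. Saeidian, G. Cervia, T. J. Oechtering and M. Skoglund. Optimal maximal leakage-distortion tradeoff. arXiv:2105.01033.
\bibitem{SPPP} S. Simon, C. Petrui, C. Pinz\'on and C. Palamidessi. Minimizing information leakage under padding constraints. arXiv:2209.04379.
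\bibitem{WWS} B. Wu, A. B. Wagner and G. E. Suh. A case for maximal leakage as a side channel leakage metric. arXiv:2004.08035, 2020.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

Intervals are intervals of integers unless stated otherwise, and $[n]=\{1,\dots,n\}$. In the proof of Theorem \ref{main}, we identify $\X$ with $[M]$ and $\Y$ with $[N]$, and call their elements rows and columns. Let $F_i(y)=\sum_{v\le y}p_{iv}$. Since $\bP$ has finite cost, $p_{iy}=0$ for $y<\ell_i$.

The cost in row $i$ is nondecreasing on $[\ell_i,N]$. By summation by parts, \eqref{cost} therefore follows from
\begin{equation}\label{dom}
\Phi(i)\ge\ell_i\quad\text{and}\quad\Pr[\Phi(i)\le y]\ge F_i(y)\qquad\text{for all $i$ and all $y\ge\ell_i$}.
\end{equation}

\subsection{Proof of Theorem \ref{main}.1 for One Interval}

\begin{definition}\textbf{(Marking Procedure)}
Let $g_i=\Lk_{[i,M]}(\bP)$ for $i\le M$, and let $g_{M+1}=0$. Draw $\theta$ uniformly from the real interval $[0,1)$.
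\begin{enumerate}
\item Mark row $i$ if $\lfloor g_i+\theta\rfloor>\lfloor g_{i+1}+\theta\rfloor$. Row $M$ is always marked, because $g_M=1$.
\item Set $\Phi(i)=\ell_j$, where $j$ is the first marked row with $j\ge i$.
\end{enumerate}
\end{definition}

\begin{proof}[Proof of Theorem \ref{main}.1 for $r=1$]
We have $0\le g_i-g_{i+1}\le1$. The number of marked rows in $[i,j]$ is therefore
\[
\lfloor g_i+\theta\rfloor-\lfloor g_{j+1}+\theta\rfloor.
\]
This number has mean $g_i-g_{j+1}$, and it always equals the floor or the ceiling of its mean.

We first check \eqref{dom}. Since the $\ell_i$ are nondecreasing, $\Phi(i)\ge\ell_i$. Given $y\ge\ell_i$, let $j\ge i$ be the last row with $\ell_j\le y$. Then $\Phi(i)\le y$ exactly when $[i,j]$ contains a marked row, which has probability $\min\{1,g_i-g_{j+1}\}$. Taking an empty maximum to be zero,
\[
g_i-g_{j+1}=\sum_v\Big(\max_{i'\ge i}p_{i'v}-\max_{i'>j}p_{i'v}\Big)\ge F_i(y).
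\]
The inequality holds because every summand is nonnegative, and rows after $j$ vanish on the columns $v\le y$.

Next let $A=[a,e]$. Row $e$ belongs to both $[a,e]$ and $[e,M]$, so for every column $y$,
\[
\max_{i\in[a,M]}p_{iy}+p_{ey}\le\max_{i\in[a,e]}p_{iy}+\max_{i\in[e,M]}p_{iy}.
\]
Summing over $y$ gives $g_a-g_e\le\Lk_A(\bP)-1$. If row $i$ is unmarked then $\Phi(i)=\Phi(i+1)$. Hence $|\Phi(A)|$ is at most one more than the number of marked rows in $[a,e-1]$. This gives both $\E|\Phi(A)|\le\Lk_A(\bP)$ and $|\Phi(A)|\le\lceil\Lk_A(\bP)\rceil$.
\end{proof}

\subsection{Proof of Theorem \ref{main}.1 for Several Intervals}

Fix a real $T\ge2$ and an integer $m\ge1$, and let $K=2^m$. We choose $T$ and $m$ at the end.

\begin{remark}\textbf{(Proof Approach)}
The rows of a set $A$ will own at most $T\Lk_A(\bP)$ sampled columns on average. We count these once for the whole set. We then count all other outputs separately for each interval of $A$, so their expected number must be of order $\Lk_A(\bP)/r$ per interval.
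\end{remark}

\begin{definition}\textbf{(Owned Columns)}
Draw independent exponential variables $\xi_1,\dots,\xi_N$ with rate $T$. Row $i$ \emph{owns} the columns in $O_i=\{y:\xi_y<p_{iy}\}$. Write $O_A=\bigcup_{i\in A}O_i$.
\end{definition}

Directly from the definition, $O_i\subseteq[\ell_i,N]$ and
\begin{equation}\label{own}
\E|O_A|\le T\Lk_A(\bP),\qquad \Pr\big[O_i\cap[1,y]=\emptyset\big]=\exp(-TF_i(y)).
\end{equation}

\begin{definition}\textbf{(Windows and Bands)}
Let $b_i$ be the first column with $F_i(b_i)\ge1-1/T$. The \emph{window} of row $i$ is $[\ell_i,b_i]$. Let $\beta_i(y)$ be $T$ times the length of the intersection of the real intervals
\[
(F_i(y-1),F_i(y)]\quad\text{and}\quad(1-2/T,\,1-1/T].
\]
We call $\beta_i$ the \emph{band} of row $i$.
\end{definition}

The band is a probability distribution supported in the window. It satisfies
\begin{equation}\label{band}
\beta_i(y)\le Tp_{iy},\qquad\text{and}\qquad F_i(y)>1-2/T\ \text{ whenever }\beta_i(y)>0.
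\end{equation}

\begin{definition}\textbf{(Stacks)}
Let $S_{M+1}=[N]$. For $i=M,\dots,1$, let $S_i=S_{i+1}$ if $O_i$ is empty, and otherwise let
\[
S_i=\{v\in S_{i+1}:v<\min O_i\}\cup\{\min O_i\}.
\]
Put $h_i(y)=|S_i\cap[1,y]|$. For $v\in S_i$, we call $h_i(v)$ the \emph{height} of $v$ in $S_i$.
\end{definition}

\begin{lemma}\label{stack}\textbf{(Stack Lemma)}
Let $i\le e\le M$, and let $\mu=\min O_{[i,e]}$, with $\min\emptyset=\infty$.
\begin{enumerate}
\item $[1,\ell_i]\subseteq S_i$.
\item $S_i$ and $S_{e+1}$ have the same elements below $\mu$. All other elements of $S_i$ lie in $O_{[i,e]}$, and $\mu\in S_i$ if $\mu$ is finite.
\item If $v\in S_i$, $v<\mu$ and $h_i(y)\le h_i(v)$, then $y<\mu$ and $h_i(y)=h_{e+1}(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows by downward induction on $i$, since the $\ell_i$ are nondecreasing and $\min O_i\ge\ell_i$.

Part 2 also follows by downward induction, starting from the trivial case $i=e+1$. Nothing changes if $O_i$ is empty. Otherwise let $o=\min O_i$ and $\mu'=\min O_{[i+1,e]}$. If $o\le\mu'$, then $\mu=o$, and $S_i$ consists of $o$ and the elements of $S_{e+1}$ below it. If $o>\mu'$, then $\mu=\mu'$. In this case the update keeps all elements up to and including $\mu'$, and adds only $o$.

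For part 3, $y\ge\mu$ would imply $h_i(y)\ge h_i(\mu)>h_i(v)$. Thus $y<\mu$, and part 2 gives $h_i(y)=h_{e+1}(y)$.
\end{proof}

A \emph{dyadic interval} has the form $(a2^j,(a+1)2^j]$, where $a\in\mathbb{Z}$ and $0\le j\le m$. Any set of $K$ consecutive integers is a disjoint union of at most $2m$ dyadic intervals. To see this, split it at a multiple of $K$ and expand the lengths of the two parts in binary.

\begin{definition}\textbf{(Borrowing Procedure)}
Let $t_i=h_i(b_i)$. For a set $D$ of integers, let
\[
\pi_i(D)=\sum_{y:\,h_i(y)\in D}\beta_i(y).
\]
By Lemma \ref{stack}.1, $\pi_i$ is a probability distribution supported in $[\ell_i,t_i]$. Call row $i$ \emph{short} if $\pi_i((t_i-K,t_i])\ge1/2$, and \emph{long} otherwise.
\begin{enumerate}
\item For a short row $i$, choose a dyadic interval $D_i\subseteq(t_i-K,t_i]$ with $\pi_i(D_i)\ge1/(4m)$, using any fixed rule. Let $\psi(i)$ be the element of $S_i$ with height $\max D_i$.
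\item Scan the long rows in decreasing order. The first is a \emph{leader}. A subsequent long row $i$ becomes a leader if $b_i<\ell_j$, where $j$ is the most recent leader. After this test, set $\psi(i)=\ell_{j'}$, where $j'$ is now the most recent leader, possibly $i$ itself. The first leader $j$ likewise has $\psi(j)=\ell_j$.
\item For every row, set $\Phi(i)=\min(O_i\cup\{\psi(i)\})$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{costlemma}\textbf{(Cost Lemma)}
The borrowing procedure satisfies \eqref{dom}.
\end{lemma}

\begin{proof}
For a short row, $\ell_i\le\max D_i\le t_i$. The element of $S_i$ with height $\ell_i$ is $\ell_i$, and the one with height $t_i$ is at most $b_i$. For a long row with leader $j'$, we have $\ell_i\le\ell_{j'}\le b_i$. In both cases $\psi(i)$ lies in the window, and hence so does $\Phi(i)$.

This proves \eqref{dom} for $y\ge b_i$. For $y<b_i$, we have $F_i(y)<1-1/T$, and \eqref{own} gives
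\[
\Pr[\Phi(i)\le y]\ge1-\exp(-TF_i(y)).
\]
The function $u\mapsto1-\exp(-Tu)-u$ is concave and vanishes at $0$. It is nonnegative at $1-1/T$, because $\exp(T-1)\ge T$. It is therefore nonnegative at $F_i(y)$.
\end{proof}

For the next two lemmas, fix an interval $I=[a,e]$ of rows. Put $\mu_i=\min O_{[i,e]}$ for $i\in I$, and define
\[
\omega(y)=\max\{\beta_i(y):i\in I,\ y<\mu_i\},\qquad W=\sum_y\omega(y),
\]
where an empty maximum is zero. We call $W$ the \emph{exposed mass} of $I$.

\begin{lemma}\label{exposed}\textbf{(Exposed Mass Lemma)}
$\E W\le T\exp(2-T)\,\Lk_I(\bP)$.
\end{lemma}

\begin{proof}
Fix a column $y$ and a real $u$ with $0<u\le\max_{i\in I}\beta_i(y)$. Let $j$ be the last row of $I$ with $\beta_j(y)\ge u$. This row does not depend on the sample. If $\omega(y)\ge u$, then $y<\mu_i$ for some $i\in I$ with $i\le j$, so row $j$ owns no column in $[1,y]$. By \eqref{own} and \eqref{band}, this has probability at most $\exp(2-T)$. Integrating over $u$ gives
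\[
\E\,\omega(y)\le\exp(2-T)\max_{i\in I}\beta_i(y)\le T\exp(2-T)\max_{i\in I}p_{iy}.
\]
Now sum over $y$.
\end{proof}

\begin{lemma}\label{count}\textbf{(Counting Lemma)}
For every outcome of the sample,
\[
|\psi(I)\setminus O_I|\le4(m^2+m+1)W+\frac{2|O_I|}{K}.
\]
\end{lemma}

\begin{proof}
\emph{Short rows.} Let $i\in I$ be short, with $\psi(i)\notin O_I$. By Lemma \ref{stack}.2, $\psi(i)<\mu_i$, and $\psi(i)$ is the element of $S_{e+1}$ with height $\max D_i$. Thus $D_i$ determines $\psi(i)$. By Lemma \ref{stack}.3, every $y$ with $h_i(y)\in D_i$ satisfies $y<\mu_i$ and $h_{e+1}(y)\in D_i$. Therefore
\[
\sum_{y:\,h_{e+1}(y)\in D_i}\omega(y)\ge\pi_i(D_i)\ge\frac1{4m}.
\]
Dyadic intervals of a given length are disjoint, so at most $4mW$ of them satisfy this inequality. There are $m+1$ lengths. The short rows of $I$ thus produce at most $4m(m+1)W$ values outside $O_I$.

\emph{Long rows.} Suppose that $I$ contains a long row, and let $\nu$ be the number of leaders in $I$. The leader of a long row of $I$ either lies in $I$ or is the smallest leader greater than $e$. These rows therefore produce at most $\nu+1$ values. By construction, the windows of the leaders are pairwise disjoint. Hence there is a set $G\subseteq I$ of $\max\{\nu,1\}$ long rows with pairwise disjoint windows, and $\nu+1\le2|G|$.

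Let $i\in G$. Since $i$ is long, $\pi_i([\ell_i,t_i-K])>1/2$. In particular $t_i-K\ge\ell_i$. Let $v$ be the element of $S_i$ with height $t_i-K$. There are two cases.
\begin{itemize}
\item If $v\ge\mu_i$, the $K$ elements of $S_i$ with heights in $(t_i-K,t_i]$ lie in the window of $i$. By Lemma \ref{stack}.2, they belong to $O_I$.
\item If $v<\mu_i$, Lemma \ref{stack}.3 shows that $y<\mu_i$ whenever $h_i(y)\le t_i-K$. The sum of $\omega$ over the window of $i$ then exceeds $1/2$.
\end{itemize}
Since the windows are disjoint, $|G|\le|O_I|/K+2W$. The long rows of $I$ thus produce at most $2|O_I|/K+4W$ values. Adding the two counts proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}.1 for $r\ge2$]
Lemma \ref{costlemma} gives \eqref{cost}. Let $A$ be the union of at most $r$ intervals $I$. Each $\Phi(i)$ either belongs to $O_i$ or equals $\psi(i)$, so
\[
|\Phi(A)|\le|O_A|+\sum_I|\psi(I)\setminus O_I|.
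\]
We have $\Lk_I(\bP)\le\Lk_A(\bP)$ for each $I$. Taking expectations and using \eqref{own} and Lemmas \ref{exposed} and \ref{count}, we obtain \eqref{leak} with the constant
\begin{equation}\label{kappa}
T+4(m^2+m+1)\,rT\exp(2-T)+\frac{2rT}{2^m}.
\end{equation}
For $r\ge4$, take $T=\ln r+3\ln\ln r\ge2$ and $m=\lceil\log_2(rT)\rceil$, and let $\kappa_r$ be the value of \eqref{kappa}. The last term is at most 2. The middle term is $O(1)$, because $r\exp(-T)=(\ln r)^{-3}$ and both $T$ and $m$ are $O(\ln r)$. For $r=2,3$, use the schedule and the constant for $r=4$.
\end{proof}

\subsection{Proof of Theorem \ref{main}.2}

\begin{proof}
The schedule of part 1 has $\Lk_w(\Phi)\le\kappa_r\Lk_w(\bP)$ and $\Co(\Phi)\le\Co(\bP)$. Both $\Lk_w(\Phi)$ and $\Co(\Phi)$ are linear in the distribution of $\Phi$. The point $(\Lk_w(\Phi),\Co(\Phi))$ therefore lies in the convex hull of the finitely many points given by deterministic schemes. Decrease its second coordinate as far as possible within this polygon. The resulting point is a vertex or lies on an edge, so it is a convex combination of at most two deterministic points.
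\end{proof}

\subsection{Proof of Theorem \ref{converse}}

\begin{remark}\textbf{(Proof Approach)}
Each row of $\bP$ will be uniform on $k$ outputs. A schedule is free to use outputs between these, and this freedom is what makes the case $r=1$ exact. We show that on a suitable part of a large alphabet the freedom is useless: a schedule must in effect select one of the $k$ outputs in each row.
\end{remark}

We use the finite Ramsey theorem in the following form. For all positive integers $a,b,h$ there is a $Q$ such that, for every coloring of the $a$-subsets of $[Q]$ with $b$ colors, some $h$-subset of $[Q]$ has all its $a$-subsets of one color.

\begin{lemma}\label{ramsey}\textbf{(Localization Lemma)}
For integers $n\ge k\ge1$ and a real $\varepsilon>0$, there is a $Q$ with the following property. Let $\Psi$ be a random map from the $k$-subsets of $[Q]$ to the integers, such that
\[
\Pr\big[\Psi(B)\notin[\min B,\max B]\big]\le\varepsilon\qquad\text{for every }B.
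\]
Then there are points $s_1<\dots<s_n$ in $[Q]$ and disjoint intervals $J_1,\dots,J_n$ such that every $k$-subset $B$ of $\{s_1,\dots,s_n\}$ satisfies
\[
\Pr\Big[\Psi(B)\notin\bigcup_{j:\,s_j\in B}J_j\Big]\le k\varepsilon.
\]
\end{lemma}

\begin{proof}
Color a set $V=\{v_1<\dots<v_{k+2}\}$ with the least $i\in[k+1]$ such that
\[
\Pr\big[v_i\le\Psi(V\setminus\{v_i,v_{i+1}\})<v_{i+1}\big]>\varepsilon,
\]
and with 0 if there is no such $i$. There are $k+2$ colors. For large enough $Q$, independent of $\Psi$, there is a monochromatic set $H$ of size $h=\max\{3n,\,k+1+\lceil1/\varepsilon\rceil\}$.

Suppose its color is $i\ne0$. Let $B$ consist of the first $i-1$ and the last $k-i+1$ elements of $H$. The remaining elements form $h-k-1\ge1/\varepsilon$ consecutive pairs $v<v'$. The corresponding events $v\le\Psi(B)<v'$ are disjoint, and each has probability greater than $\varepsilon$. This is impossible, so the color is 0.

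Write the first $3n$ elements of $H$ as
\[
d_1<s_1<d_1'<d_2<s_2<d_2'<\dots<d_n<s_n<d_n',
\]
and let $J_j=[d_j,d_j')$. Let $B$ be a $k$-subset of $\{s_1,\dots,s_n\}$. If $\Psi(B)$ lies in $[\min B,\max B]$ but in no $J_j$ with $s_j\in B$, then it lies in $[d_a',d_b)$ for two consecutive elements $s_a<s_b$ of $B$. The set $B\cup\{d_a',d_b\}$ has color 0, and $d_a'$ and $d_b$ are consecutive in it. Each of these $k-1$ events therefore has probability at most $\varepsilon$. A union bound finishes the proof.
\end{proof}

A \emph{choice function} assigns to each $k$-subset $B$ of $[n]$ an element $\chi(B)\in B$.

\begin{lemma}\label{transfer}\textbf{(Transfer Lemma)}
Let $\mathcal{F}_1,\dots,\mathcal{F}_q$ be nonempty families of $k$-subsets of $[n]$. Suppose that each family has at most $r$ members and a union of size at most $Lk$. Suppose also that
\[
\frac1q\sum_{a=1}^q|\chi(\mathcal{F}_a)|\ge\tau
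\]
for every choice function $\chi$. Fix $0<\tau'<\tau$ and $\gamma\ge1$. Then there is an instance with the padding cost and $|A_z|\le r$, and a scheme $\bP$ with $\Lk_Z(\bP)\le L$, in which every schedule with $\Co(\Phi)\le\gamma\Co(\bP)$ has $\Lk_Z(\Phi)>\tau'$.
\end{lemma}

\begin{proof}
\emph{The instance.} Choose $\varepsilon>0$ with $\big(1-k\binom nk\varepsilon\big)\tau>\tau'$, and take $Q$ from Lemma \ref{ramsey}. Choose an integer $R>2$ with $R\ge\binom Qk$ and $2\gamma/(R-2)\le\varepsilon$. Let $\Y=[2R^Q]$. For the $k$-subsets $B$ of $[Q]$, choose distinct integers
\[
x_B\in[R^{\min B},2R^{\min B}),
\]
and let $\X$ consist of these integers. Let row $x_B$ of $\bP$ be uniform on $\{2R^j:j\in B\}$. Its expected padding is finite and at most $2R^{\max B}$.

Let $\mathcal{A}$ consist of all singletons of $\X$ and all sets
\[
A(a,s)=\{x_{s(B)}:B\in\mathcal{F}_a\},
\]
where $a\in[q]$ and $s:[n]\to[Q]$ is strictly increasing. Given $X=x$, let $Z$ be uniform on the members of $\mathcal{A}$ that contain $x$. For any $p(x)$ with full support, the sets $A_z$ are exactly the members of $\mathcal{A}$. We have $\Lk_{A(a,s)}(\bP)=|\bigcup\mathcal{F}_a|/k\le L$, and singletons have exp-leak $1\le L$. Hence $\Lk_Z(\bP)\le L$.

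\emph{Schedules that are cheap in every row.} For a schedule $\Phi$, put
\[
\delta_x(\Phi)=\E\,c(x,\Phi(x))-\gamma\sum_y c(x,y)p_{xy}.
\]
Suppose that $\delta_x(\Phi)\le0$ for all $x$. Define $\Psi(B)=\lfloor\log_R\Phi(x_B)\rfloor$. Since $\Phi(x_B)\ge x_B$, we have $\Psi(B)\ge\min B$. If $\Psi(B)>\max B$, the padding of $x_B$ is at least $(R-2)R^{\max B}$. By Markov's inequality, this has probability at most $2\gamma/(R-2)\le\varepsilon$.

Apply Lemma \ref{ramsey}, and let $s(j)=s_j$. With probability at least $1-k\binom nk\varepsilon$, every $k$-subset $B$ of $[n]$ has $\Psi(s(B))\in J_{\chi(B)}$ for some $\chi(B)\in B$. On this event $\chi$ is a choice function. The intervals $J_j$ are disjoint, so $|\Phi(A(a,s))|\ge|\chi(\mathcal{F}_a)|$ for each $a$. It follows that
\[
\Lk_Z(\Phi)\ge\frac1q\sum_a\E|\Phi(A(a,s))|\ge\Big(1-k\binom nk\varepsilon\Big)\tau>\tau'.
\]

\emph{The distribution of $X$.} Let $\mathcal{K}$ be the set of schedules with $\E|\Phi(A)|\le\tau'$ for all $A\in\mathcal{A}$. It is a polytope of distributions on finitely many maps, and each $\delta_x$ is affine on it. If $\mathcal{K}$ is empty, any $p(x)$ with full support will do. Otherwise, the previous step shows that $\max_x\delta_x>0$ on $\mathcal{K}$. By compactness and the minimax theorem,
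\[
\max_p\min_{\Phi\in\mathcal{K}}\sum_x p(x)\delta_x(\Phi)
=\min_{\Phi\in\mathcal{K}}\max_x\delta_x(\Phi)>0.
\]
A small perturbation of a maximizing $p$ has full support and keeps the minimum positive. For this distribution, every $\Phi\in\mathcal{K}$ has $\Co(\Phi)>\gamma\Co(\bP)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}.1]
Take $n=3$ and $k=2$. Let $\mathcal{F}_1,\mathcal{F}_2,\mathcal{F}_3$ be the three pairs of distinct $2$-subsets of $[3]$, so that $L=3/2$. No element belongs to all three subsets. A choice function is therefore constant on at most one of the pairs, which gives $\tau=5/3$. Apply Lemma \ref{transfer} with $\tau'=33/20=\frac{11}{10}L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}.2]
Let $u=\lfloor\ln r-3\ln\ln r\rfloor$, and assume that $r$ is large enough that $u\ge6$. Then $r\ge u^3\exp(u)$. Put $k=u^2$ and $n=(u+2)k$. Since $u\ge6$, we have $\ln n<u$.

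Draw $r$ independent uniform $k$-subsets of $[n]$. Each one misses a fixed set of $k$ points with probability
\[
\prod_{i=0}^{k-1}\Big(1-\frac{k}{n-i}\Big)\ge\Big(1-\frac1{u+1}\Big)^{u^2}\ge\exp(-u).
\]
The expected number of $k$-point sets that meet all $r$ subsets is thus at most
\[
n^k\exp\big(-r\exp(-u)\big)\le\exp(u^2\ln n-u^3)<1.
\]
Fix an outcome with no such set, and call the resulting family $\mathcal{F}_1$. The image $\chi(\mathcal{F}_1)$ of any choice function meets every member of $\mathcal{F}_1$, so it has at least $k+1$ elements. Apply Lemma \ref{transfer} with $q=1$, $L=u+2$ and $\tau'=u^2$. The resulting ratio is at least
\[
\frac{u^2}{u+2}>u-2\ge\ln r-3\ln\ln r-3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}.3]
Let $t=\lfloor\ln r/(1+\ln(d+1))\rfloor$, which is at least 1. Put $k=dt$ and $n=(d+1)t$, and let $\mathcal{F}_1$ contain all $k$-subsets of $[n]$. Its size is
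\[
\binom nt\le\exp(t)\,(d+1)^t\le r.
\]
Any set of at most $t$ points is missed by a member of $\mathcal{F}_1$, so every choice function takes at least $t+1$ values. Apply Lemma \ref{transfer} with $q=1$, $L=1+1/d$ and $\tau'=t$.
\end{proof}

\subsection{Proof of Proposition \ref{few}}

\begin{proof}
Choose an integer $k\ge br/\eta$. Put $n=k+br$ and $\varepsilon=1/(2kb)$, and take $Q$ from Lemma \ref{ramsey}. Let $\Y=[Q]$. Let $X$ be uniform on the $k$-subsets of $[Q]$, listed in nondecreasing order of their minima. Set
\[
c(B,y)=\begin{cases}
\infty&y<\min B,\\
0&\min B\le y\le\max B,\\
1&y>\max B.
\end{cases}
\]
This cost is staircase nondecreasing. Let row $B$ of $\bP$ be uniform on $B$, so that $\Co(\bP)=0$. Given $X=B$, let $Z$ be uniform on the families that contain $B$, have at most $r$ members, and have a union of size at most $n$. Then $|A_z|\le r$ and $\Lk_Z(\bP)\le n/k\le1+\eta$.

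Consider a zero-cost schedule that uses at most $b$ deterministic schemes. Each of them maps every $B$ into $[\min B,\max B]$. Apply Lemma \ref{ramsey} to a uniformly random one of these schemes. The failure probability $k\varepsilon$ is less than $1/b$, so it is zero. Thus, for every $k$-subset $B$ of $\{s_1,\dots,s_n\}$, each scheme selects a point $s_j\in B$, namely the one whose interval $J_j$ contains its output.

Choose $k$-subsets $B_1,\dots,B_r$ of $\{s_1,\dots,s_n\}$ in turn, each avoiding all points that any of the schemes selected from the earlier subsets. At most $b(r-1)$ points must be avoided, so this is possible. Every scheme then has $r$ distinct outputs on $\{B_1,\dots,B_r\}$. This family is one of the sets $A_z$, so $\Lk_Z(\Phi)=r$.
\end{proof}

\end{document}
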